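\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\nw}{\succcurlyeq}

\title{\sc the limits of compromise in matching with incomplete preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I ask when Kuvalekar's compromise core for marriage markets with incomplete preferences is efficient, computable and implementable. If preferences are interval orders, it contains a matching that no matching, stable or not, covers. One agent outside this class can destroy that property. If preferences combine two criteria, finding any member of the compromise core is NP-hard. No mechanism that is strategy-proof for men always selects from it, even with semiorders. For the men-optimal core, hardness and manipulability arise with semiorders and a common ranking of students, as in India's engineering admissions. Finally, I give polynomial algorithms when both sides have interval orders or one side has weak orders. They select from an enlargement of the compromise core, which equals it unless two weakly stable matchings are tied for every agent.
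\end{abstract}

\section{Introduction}

Market designers know how to handle indifference. When rankings contain ties, there is a stable and Pareto efficient matching, it can be found quickly, and it can be chosen so that one side reports truthfully.\footnote{See \citet{sotomayor}, \citet{ee17} and \citet{dlp}.} Often, however, a failure to compare is not a tie. Suppose that Meera is applying to the Indian Institutes of Technology (IITs). She may have only a rough idea of what each program is worth, and rank two programs only if one is clearly better. Or she may have a ranking of campuses and a ranking of subjects, and rank two programs only if these agree. How much of the theory of ties survives for her? Does it matter which kind of indecision she has?

\citet{kuvalekar} provides the concepts needed to ask these questions. One matching \emph{dominates} another if somebody strictly prefers it and nobody strictly prefers the other. Dominance can cycle, so he discards only the weakly stable matchings that are \emph{covered}: those dominated by a weakly stable matching that also dominates everything they dominate. What remains is the \emph{compromise core}. Repeating the exercise with the men's preferences alone gives the \emph{men-optimal core}. He leaves open whether a member of either set can be found efficiently, and whether a strategy-proof mechanism can select from the men-optimal core.

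The following example shows why the methods used for ties do not apply.

\begin{example}\label{ex:intro}
There are two men and three women, $a$, $b$ and $c$. Man $m_1$ accepts all three. He prefers $a$ to $b$ and cannot compare $c$ with either. Man $m_2$ accepts only $c$ and $b$, and prefers $c$. Each woman prefers either man to being single and cannot compare the two.
\end{example}

The weakly stable matchings are $\mu_1=\{(m_1,a),(m_2,c)\}$ and $\mu_2=\{(m_1,c),(m_2,b)\}$. At $\mu_2$, the men can exchange partners, which helps $m_2$ and harms nobody. With ties, such an exchange always preserves stability. Here it does not, because $m_1$ and $a$ then block. Stability thus becomes a constraint on improvements.

I show that this difficulty can always be avoided for the first kind of indecision, but not for the second. The first kind is described by \emph{interval orders}, of which semiorders are a special case. With interval orders, a suitable completion of preferences makes deferred acceptance produce a matching from which \emph{every} harmless rearrangement is stable. Consequently, the compromise core contains a matching that is efficient, in the sense that not even an unstable matching covers it. If one agent's preference over acceptable partners is not an interval order, this can fail (Theorem~\ref{thm:eff}).

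The second kind is described by \emph{two-criteria orders}. Here the compromise core is nonempty, but finding any one of its members is NP-hard (Theorem~\ref{thm:hard}). I complement this with polynomial algorithms for interval orders, and for markets in which one side has only ordinary ties (Theorem~\ref{thm:alg}). The algorithms select from a set $\CC^+$ that contains the compromise core and equals it unless two weakly stable matchings are tied for everyone. The hardness result holds for $\CC^+$ too.

Incentives fail earlier. Already with semiorders, no mechanism that is strategy-proof for men always selects from $\CC^+$, let alone from the compromise core (Theorem~\ref{thm:sp}). The table collects the conclusions when both sides have preferences in the same class. Its first row was known.

\begin{center}\small
\begin{tabular}{lccc}
\hline
 & Efficient member & Finding a member & Strategy-proof\\
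Preferences & guaranteed & of $\CC^+$ & selection\\
\hline
Weak orders & yes & polynomial & yes\\
Semiorders, interval orders & yes & polynomial & no\\
Two-criteria, all partial orders & no & NP-hard & no\\
\hline
\end{tabular}
\end{center}

Lastly, I turn to the IIT application, where all seats rank the students in the same way. Even if students have semiorders, finding a member of the student-optimal core is NP-hard, and no strategy-proof mechanism always selects one (Theorem~\ref{thm:iit}). Both of Kuvalekar's questions therefore have negative answers in the market that motivated them, the first provided that $\mathrm P\ne\mathrm{NP}$.

\section{Model}

\subsection{Preliminaries}

There are finite sets $M$ of men and $W$ of women. The set $O(i)$ of agent $i$'s options consists of the other side of the market and $i$ itself, which stands for being single. Agent $i$ has a strict partial order $\succ_i$ on $O(i)$, and a partner $j$ is \emph{acceptable} if $j\succ_i i$. A matching assigns to each $i$ an option $\mu(i)$, with $\mu(\mu(i))=i$. It is \emph{individually rational} if $i\succ_i\mu(i)$ holds for no $i$. A pair $(m,w)$ \emph{blocks} it if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. Individually rational matchings without a blocking pair are \emph{weakly stable}. They form the weak core $\W$.

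Write $\nu\nw\mu$ if no agent strictly prefers $\mu$ to $\nu$. If, in addition, some agent strictly prefers $\nu$, then $\nu$ \emph{dominates} $\mu$, written $\nu\rhd\mu$.\footnote{This is equivalent to Definition 8 of \citet{kuvalekar} as printed, although his subsequent discussion suggests a more permissive relation. That definition asks for a coalition $S$ that can enforce $\nu$ over $\mu$ and has $\nu(S)=\mu(S)$, with one member better off and none worse off. Enforceability puts every agent with a new partner in $S$. If $i$ becomes single, it puts $i$ or $\mu(i)$ in $S$, and $\mu(i)\in S$ gives $i\in\nu(S)$, hence $i\in S$. So $S$ contains everyone affected. Conversely, one can always take $S=M\cup W$.} The two matchings are \emph{tied} if $\nu\nw\mu\nw\nu$. The relations $\nw_M$ and $\succ_M$ are defined like $\nw$ and $\rhd$, consulting only the men.

\begin{definition}
A matching $\nu$ \emph{covers} $\mu\in\W$ if $\nu\rhd\mu$, and $\nu\rhd\xi$ for every $\xi\in\W$ with $\mu\rhd\xi$. The \emph{compromise core} $\CC$ consists of the members of $\W$ that no member of $\W$ covers. A member of $\W$ is \emph{efficient} if no matching at all covers it.
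\end{definition}

The compromise core is Kuvalekar's, and builds on \citet{miller}. When incomparability is transitive, efficiency is ordinary Pareto efficiency. I also need a version of covering that takes account of ties.

\begin{definition}
The \emph{extended compromise core} $\CC^+$ consists of those $\mu\in\W$ for which no $\nu\in\W$ both covers $\mu$ and has $\nu\nw\xi$ for every $\xi\in\W$ tied with $\mu$.
\end{definition}

Clearly $\CC\subseteq\CC^+$, with equality if no two distinct weakly stable matchings are tied. Moreover, $\CC^+$ is what $\CC$ becomes when an unrelated couple joins the market.

\begin{proposition}\label{prop:couple}
Add a man and a woman who can be matched, individually rationally, only with each other. He prefers this to being single, and she cannot compare the two. Then $\mu\in\CC^+$ if and only if $\mu$, together with the new couple, is in the compromise core of the larger market.
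\end{proposition}

The negative results use one device throughout. Say that $\nu$ \emph{buries} $\mu\in\W$ if $\nu\rhd\xi$ for every $\xi\in\W$ with $\mu\nw\xi$, including $\xi=\mu$. Then $\nu$ covers $\mu$, and if $\nu\in\W$, then $\mu\notin\CC^+$.

\subsection{Kinds of incompleteness}

A preference is a \emph{weak order} if it is a ranking with ties. It is an \emph{interval order} if options can be given real intervals so that $x\succ y$ exactly when the interval of $x$ lies wholly above that of $y$. It is a \emph{semiorder} if the intervals can be given equal lengths \citep{luce}. It is a \emph{two-criteria order} if it is the intersection of two linear orders.

By \citet{fishburn}, a finite partial order is an interval order if and only if it has no four options among which the only comparisons are $x\succ y$ and $x'\succ y'$. Equivalently, the lower contour sets $L(x)=\{y:x\succ y\}$ are nested.

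In constructions, I list only acceptable partners. Unlisted partners are worse than being single and mutually incomparable. Braces enclose mutually incomparable partners. I call such a preference \emph{simple} if it makes exactly one comparison among acceptable partners, as $m_1$ does in Example~\ref{ex:intro}. Weak orders and simple preferences are both semiorders and two-criteria orders.

\section{Efficiency of the Compromise Core}

The usual way to obtain a weakly stable matching is to complete the preferences arbitrarily and run the deferred acceptance algorithm of \citet{gs}. Instead, let each agent rank options by the number $|L_i(x)|$ of options they beat, resolving equalities arbitrarily. This extends $\succ_i$. I call it a \emph{cautious completion}. In Example~\ref{ex:intro}, it has $m_1$ rank $a$ first, and so it produces $\mu_1$.

\begin{lemma}\label{lem:cautious}
Suppose that all agents have interval orders and that $\mu_0$ is stable for a cautious completion. Then every matching $\nu$ with $\nu\nw\mu_0$ is weakly stable.
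\end{lemma}

\begin{proof}
Suppose that $x\succ_i\nu(i)$. Then $\nu(i)$ belongs to $L_i(x)$ but not to $L_i(\mu_0(i))$. These sets are nested, so $L_i(\mu_0(i))\subsetneq L_i(x)$, and the completion ranks $x$ above $\mu_0(i)$. Hence a blocking pair or a violation of individual rationality at $\nu$ would also be one at $\mu_0$ under the completion.
\end{proof}

Starting from $\mu_0$, we may therefore look for improvements without checking stability. This gives the first part of the next theorem. The second part shows that the pattern excluded by Fishburn is the obstacle.

\begin{theorem}\label{thm:eff}
\begin{enumerate}
\item[(i)] If all agents have interval orders, the compromise core contains an efficient matching.
\item[(ii)] Suppose that there are at least five men and six women, and that one man's preference over his acceptable partners is not an interval order. Then the other agents can be given weak orders and simple preferences so that no weakly stable matching is efficient.
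\end{enumerate}
\end{theorem}

\section{Computing the Compromise Core}

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a member of $\CC^+$, and hence none always finds a member of $\CC$. This holds even if every man has a two-criteria order and every woman has a weak order or a simple preference.
\end{theorem}

\citet[Theorem 1]{kuvalekar} shows that every refinement satisfying his three axioms is contained in $\CC$. Theorem~\ref{thm:hard} therefore applies to all of them.

The difficulty in proving the theorem is that the algorithm may return any member it likes. It is natural to forbid a combination of matches by making some pair block it. But a weakly stable matching may simply match that pair, and so escape the constraint. I allow such escapes, and arrange that each one gives a partner to a woman who would otherwise be single. Her gain records where the escape took place. Every constraint is then repeated more often than it can be escaped. If a given formula is satisfiable, the untouched copies can be used to bury any matching that does not reveal a satisfying assignment.

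\begin{theorem}\label{thm:alg}
A member of $\CC^+$ can be found in polynomial time if (i) all agents have interval orders, or (ii) one side has weak orders and the other has arbitrary partial orders. In particular, this yields a member of $\CC$ whenever no two distinct weakly stable matchings are tied.
\end{theorem}

After choosing a suitable starting point, the algorithm repeatedly moves to a dominating matching, subject to one rule: nobody may receive an option worse than one he or she held \emph{at any earlier step}. The rule prevents cycling, and the earlier matchings certify that the last one is in $\CC^+$.

Since $\CC^+$ treats the two sides symmetrically, the two theorems give a classification.

\begin{corollary}
Restrict each side to one of five classes: weak orders, semiorders, interval orders, two-criteria orders, or all partial orders. If $\mathrm P\ne\mathrm{NP}$, a member of $\CC^+$ can be found in polynomial time exactly when one side is restricted to weak orders, or each side is restricted to semiorders or interval orders.
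\end{corollary}

\section{Incentives}

Fix the women's preferences. A mechanism assigns a matching to each profile of men's reports from a given class. It is \emph{strategy-proof} if no man can obtain a strictly preferred option by misreporting. This is a mild requirement, since a misreport that leads to an incomparable option is not counted as a gain. With weak orders on both sides, the mechanism of \citet{dlp} is strategy-proof and selects a Pareto efficient weakly stable matching, which belongs to $\CC$.

\begin{theorem}\label{thm:sp}
There is a market with four men and five women, each woman having a weak order or a simple preference, in which no mechanism defined on the men's semiorders is strategy-proof and always selects from $\CC^+$. The same holds for mechanisms defined on the men's two-criteria orders.
\end{theorem}

In this market, two men can each secure the same woman by misreporting. Strategy-proofness then requires that the man who does not get her receive a partner he cannot compare with her. But giving him that partner is wasteful, and the matching is covered.

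\section{Men-Optimal Core}

Following \citet{kuvalekar}, say that $\nu$ \emph{M-covers} $\mu$ if $\nu\succ_M\mu$, and $\nu\succ_M\xi$ for every $\xi\in\W$ with $\mu\succ_M\xi$. The \emph{men-optimal core} $\W^M$ consists of the members of $\CC$ that no member of $\CC$ M-covers. Since $\W^M\subseteq\CC$, Theorems~\ref{thm:hard} and~\ref{thm:sp} apply to it. Their proofs, however, use incomplete preferences on both sides, whereas the IITs rank students by an examination.

\begin{definition}
In an \emph{admissions market}, the men are students and the women are seats. All seats accept all students and share one strict ranking of them. Each student can compare every seat with being unassigned.
\end{definition}

In such a market, a matching is weakly stable exactly when it results from letting the students choose in order of rank, each taking a maximal remaining option. If students have weak orders, the serial rule of \citet{svensson} is strategy-proof and produces such a matching that is Pareto efficient for them.

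\begin{proposition}\label{prop:adm}
In an admissions market, $\CC=\W$.
\end{proposition}

\begin{theorem}\label{thm:iit}
Consider admissions markets in which each student has a weak order or a simple preference.
\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a member of $\W^M$.
\item[(ii)] With four students and four seats, no strategy-proof mechanism always selects from $\W^M$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (ii)]
Students $1,2,3,4$ are ranked in that order. Student $1$ accepts $\{a,d\}$. Student $2$ accepts $a,b,c$, with the single comparison $a\succ b$. Student $3$ accepts only $d$, and student $4$ only $c$. Listing the seats in the students' order, the weakly stable matchings are
\[
(a,b,d,c),\qquad(d,a,-,c),\qquad(a,c,d,-),\qquad(d,c,-,-).
\]
The first is $\succ_M$-better than the last two. Because of student $4$, neither of those is $\succ_M$-better than either of the first two. So the last two are M-covered, and the mechanism chooses one of the first two.

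Suppose that it chooses $(a,b,d,c)$. Let student $2$ report $a\succ d$. The weakly stable matchings become $(d,a,-,c)$ and $(a,d,-,c)$, and the former M-covers the latter. He obtains $a$ in place of $b$.

Suppose that it chooses $(d,a,-,c)$. Let student $3$ report $d\succ c$. The weakly stable matchings become
\[
(a,b,d,c),\qquad(a,c,d,-),\qquad(d,a,c,-),\qquad(d,c,-,-).
\]
The second is $\succ_M$-better than the last two. Because of student $3$, neither of those is $\succ_M$-better than either of the first two. So the last two are M-covered, and he obtains $d$ in place of nothing.
\end{proof}

\section{Related Literature}

The closest paper is \citet{kuvalekar}, whose concluding questions I take up. For weak orders, \citet{sotomayor} and \citet{ee17} study Pareto efficient stable matchings, and \citet{dlp} select one in a strategy-proof way. \citet{ks} extend this to firms with gross substitutes preferences. Their guarantees also carry over to certain incomplete preferences, but under a Pareto criterion that does not allow moves between incomparable options. Theorems~\ref{thm:eff} and~\ref{thm:sp} show what changes when such moves are allowed.

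\citet{ee08} introduce stable improvement cycles. \citet{ko21,ko26} obtain student-optimal stable matchings when students have strict rankings and priorities are partial orders. Such matchings are undominated in $\W$, so their results already give a member of $\CC$ when one side has strict rankings. Lemma~\ref{lem:weak} adapts the improvement cycle argument to ties on that side. \citet{ee08} also show that ties in priorities make student-optimality incompatible with strategy-proofness, and my manipulations resemble theirs. In Theorem~\ref{thm:iit}, however, priorities are strict and common.

Optimizing over weakly stable matchings is often hard even with ties \citep{manlove}. \citet{kms} prove that, in one-sided matching with partial orders, it is NP-complete to decide whether an undominated matching exists. This does not imply Theorem~\ref{thm:hard}, since $\CC$ is never empty and may contain dominated matchings even when undominated ones exist. Interval orders mark a boundary for a different problem, the approximation of maximum stable matchings, in \citet{cky}. \citet{brandt} study uncovered sets of assignments under majority comparisons.

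The idea of reaching an uncovered alternative by extending a transitive chain comes from \citet{banks}. Its algorithmic use in tournaments is noted by \citet{hudry}. What is needed here is to keep the chain short and each step tractable, although there are exponentially many alternatives.

\section{Conclusion}

The form of incompleteness matters for design. If agents report ranges of values, stability remains compatible with efficiency. If they report rankings on two criteria, it does not, and even finding a member of the compromise core is intractable. In both cases, selecting from the compromise core is incompatible with strategy-proofness.

One computational question remains. In markets with tied weakly stable matchings, Theorem~\ref{thm:alg} guarantees a member of $\CC^+$ only. I do not know whether a member of $\CC$ itself can always be found in polynomial time on the same domains. It would also be useful to know how much lotteries or large markets can do to restore incentives.

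\newpage
\appendix
\section{Appendix}

I use the following observation repeatedly. Suppose that $\mu\nw\xi$ and that an agent with a weak order finds $\nu$ at least as good as $\mu$. Then this agent finds $\nu$ at least as good as $\xi$, and strictly better if $\nu$ is strictly better than $\mu$.

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
The weakly stable matchings of the larger market are $(\xi,1)$ and $(\xi,0)$ for $\xi\in\W$, according to whether the new couple is matched. The matching $(\mu,1)$ dominates $(\xi,1)$ exactly when $\mu\rhd\xi$, and dominates $(\xi,0)$ exactly when $\mu\nw\xi$. No $(\nu,0)$ dominates it. So it is covered within the new weak core exactly when some $\nu\in\W$ covers $\mu$ and has $\nu\nw\xi$ for all $\xi\in\W$ with $\mu\nw\xi$. This is the condition $\mu\notin\CC^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(i) Take $\mu_0$ as in Lemma~\ref{lem:cautious}. Given $\mu_0,\dots,\mu_k$, let $\mu_{k+1}$ be any matching that dominates all of them, if there is one. No matching is repeated, so the sequence ends at some $\mu_k$. By the lemma, all its terms are weakly stable. A matching covering $\mu_k$ would dominate every term, and so would extend the sequence. Hence $\mu_k$ is efficient.

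(ii) Call the man $m$. He has four acceptable women among whom his only comparisons are $w_1\succ p_2$ and $w_2\succ p_1$. For $s=1,2$, form group $s$ from $w_s$, $p_s$, a further woman $q_s$ and two further men $b_s,g_s$. Their preferences are
\[
b_s:\ w_s\succ\{p_s,q_s\},\qquad g_s:\ \{w_s,p_s,q_s\},\qquad
p_s:\ m\succ\{b_s,g_s\},\qquad q_s:\ \{b_s,g_s\}.
\]
Woman $w_s$ accepts $m,b_s,g_s$, with the single comparison $m\succ b_s$. Any remaining agents accept nobody.

Let $\mu\in\W$. The men $b_s$ and $g_s$ are matched, since otherwise some woman of their group is single and blocks. Woman $w_s$ is matched, or she blocks with $b_s$. Man $m$ is matched, or he blocks with $p_1$. By symmetry, suppose that he is matched in group $1$. Then all women of group $1$ are matched, and exactly one of $p_2,q_2$ is single.

Define $\nu$ as follows. Match $m$ with $p_1$. Woman $w_1$ keeps $b_1$ if she has him, and otherwise gets $g_1$. The other of these two men goes to $q_1$. Match $b_2$ with $w_2$, and $g_2$ with whichever of $p_2,q_2$ is matched in $\mu$. All agents other than $m,w_1,w_2$ have weak orders, and none of them is worse off. Moreover, $\mu$ does not contain both $(m,p_1)$ and $(b_2,w_2)$, since $(m,w_2)$ would block. So $p_1$ or $b_2$ is strictly better off.

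Let $\xi\in\W$ with $\mu\nw\xi$. To obtain $\nu\rhd\xi$, it remains to check that $m,w_1,w_2$ do not prefer $\xi$. The single woman of group $2$ is single in $\xi$, so $m$ is matched in group $1$ in $\xi$. Hence neither $m$ nor $w_2$ prefers $\xi$. Woman $w_1$ could prefer $\xi$ only if $\nu(w_1)=b_1$. But then $\nu(w_1)=\mu(w_1)$, and $\mu\nw\xi$ rules this out. Thus $\nu$ buries $\mu$.
\end{proof}

Both reductions below start from a 3-SAT formula in which each clause contains three distinct variables and each variable occurs with both signs. The latter condition is obtained by repeatedly deleting clauses that contain a pure literal.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let there be $N$ clauses, and let $T=\{1,2,3\}\times\{0,\dots,N\}$ be the set of \emph{labels}. For a clause $C$ and a label $\tau=(j,k)$, the pair $(C,\tau)$ stands for the $j$th literal of $C$. Each clause has a \emph{clause man} $m_C$. Whenever $(C,\tau)$ and $(C',\tau')$ stand for complementary literals, create $N+1$ \emph{blocks} for this unordered pair.

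With $P=5|T|$, each such block has $P+2$ women and $P$ men of its own. The women are two \emph{guards}, one for $(C,\tau)$ and one for $(C',\tau')$, and a \emph{pool} containing five women with each label. The men are $b,n,g$ and $P-3$ \emph{fillers}. Preferences within the block are
\[
\begin{array}{ll}
b,\ n: & \{\text{guards}\}\succ\{\text{pool}\},\\
g: & \{\text{guards and pool}\},\\
\text{fillers}: & \{\text{pool}\},\\
\text{pool women}: & \{m_C,\ m_{C'},\ \text{fillers}\}\succ\{b,n,g\}.
\end{array}
\]
The guard for $(C,\tau)$ accepts $m_C,b,n,g$, with the single comparison $m_C\succ b$. The other guard is symmetric.

Man $m_C$ accepts exactly the women who accept him. His only comparisons among them are that, for each label $\sigma$, he prefers every guard for $(C,\sigma)$ to every acceptable pool woman labelled $\sigma$. This order is built from antichains by stacking orders and placing orders side by side. Both operations preserve two-criteria orders: concatenate the first rankings, and concatenate the second rankings in the same sequence or in the opposite sequence, respectively. The market thus has the required preferences, and its size is polynomial.

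For a weakly stable matching, let $t_K\in\{0,1,2\}$ be the number of clause men matched in block $K$. Call $K$ \emph{free} if $t_K=0$, and \emph{occupied} otherwise. At most $N$ blocks are occupied.

\begin{claim}\label{cl:count}
In a weakly stable matching, all men and all guards are matched, and exactly $2-t_K$ pool women of block $K$ are single.
\end{claim}

If a guard is single, one of $b,n$ is not with a guard, and he blocks with her. If one of the block's own men is single, stability requires the whole pool to be matched. Then $P+2$ women are matched to at most $(P-1)+2$ men, which is impossible. The count follows. Finally, if $m_C$ is single, any block created for his clause has a single pool woman, and she blocks with him. This proves the claim.

Call $\mu\in\W$ \emph{clean} if no clause man is with a guard and, in every free block, the guards hold $b$ and $n$.

\begin{claim}\label{cl:clean}
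If there is a clean matching, the formula is satisfiable.
\end{claim}

Let $\tau_C$ be the label of $m_C$'s partner. Suppose that $(C,\tau_C)$ and $(C',\tau_{C'})$ stand for complementary literals. One of their $N+1$ blocks is free. There, $b$ is with a guard, say the guard for $(C,\tau_C)$. She and $m_C$ block, a contradiction. So the labels select one literal from each clause consistently, which proves the claim.

\begin{claim}\label{cl:bury}
If the formula is satisfiable, every $\mu\in\W$ that is not clean is buried by a member of $\W$.
\end{claim}

Fix a satisfying assignment. Unless stated otherwise, ``free'' and ``occupied'' refer to $\mu$. For each clause $C$, choose a label $\sigma_C$ that stands for a true literal and is such that all blocks created for $(C,\sigma_C)$ are free. This is possible because the literal has $N+1$ labels and each occupied block excludes at most one. Call a guard \emph{active} if she is a guard for some $(C,\sigma_C)$. Active guards lie in free blocks, and no block has two. Construct $\nu$ from $\mu$ block by block.

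In a free block, match $b$ with an inactive guard and $n$ with the other guard. Match $g$ with the unique pool woman who holds one of $b,n,g$ in $\mu$. The fillers stay where they are.

In an occupied block $K$, let $h$ be the number of guards held by clause men. At most $2-h$ of $n,g$ are with guards, so at least $h$ of them are in the pool. Move $h$ of them from the pool to these guards. Move each clause man $m_C$ matched in $K$ to a pool woman of $K$ who is labelled $\sigma_C$ and holds a filler in $\mu$. Only three pool women do not hold fillers, so these women exist and can be chosen distinct. Finally, move the $t_K$ displaced fillers to the $t_K$ pool women vacated by clause men and by $n$ or $g$.

The matching $\nu$ is individually rational, and all men are matched. If $b$ or $n$ is in the pool, he prefers only the guards, and they do not prefer him to their partners. A clause man prefers only active guards. They hold $n$, and so do not prefer him. No other man prefers anyone to his partner. Hence $\nu\in\W$.

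All agents other than clause men and guards have weak orders, and none of them is worse off in $\nu$ than in $\mu$. One of them is strictly better off. Indeed, if $\mu$ matches a clause man with a guard, some pool woman exchanges $n$ or $g$ for a filler. Otherwise, as $\mu$ is not clean, $b$ or $n$ moves from the pool to a guard in some free block.

Now let $\xi\in\W$ with $\mu\nw\xi$. Pool women who are single in $\mu$ are single in $\xi$. By Claim~\ref{cl:count}, every block that is free in $\mu$ is free in $\xi$. So $\xi$ gives no clause man an active guard, and no clause man prefers $\xi$ to $\nu$. A guard can prefer $\xi$ to $\nu$ only if she holds $b$ in $\nu$ and a clause man in $\xi$. Her block is then occupied in $\xi$, and hence in $\mu$. By construction she holds $b$ in $\mu$ too, which contradicts $\mu\nw\xi$. Therefore $\nu\rhd\xi$, proving the claim.

By Claims~\ref{cl:clean} and~\ref{cl:bury}, any given member of $\CC^+$ is clean if and only if the formula is satisfiable. Cleanness can be checked in polynomial time, so the theorem follows.
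\end{proof}

For the algorithms, call a set of matchings a \emph{box} if it is defined by constraints $\nu(i)\in X_i$, one for each agent. Finding a member of a box means finding a bipartite matching that covers every agent who may not stay single. This takes polynomial time. By trying each agent and option in turn, we can also require that some agent, or some man, be strictly better off than in a given matching.

\begin{lemma}\label{lem:chain}
Given $\mu_0\in\W$ and a box $\B$ with $\{\nu\in\W:\nu\nw\mu_0\}\subseteq\B\subseteq\W$, a member of $\CC^+$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Given $\mu_0,\dots,\mu_k$, delete from each $X_i$ every option that $i$ finds worse than one of $\mu_0(i),\dots,\mu_k(i)$. If the remaining box contains a matching that dominates $\mu_k$, call it $\mu_{k+1}$ and continue. Every $\mu_k$ is weakly stable and satisfies $\mu_k\nw\mu_j$ for $j\le k$. In particular, it uses no option deleted so far. If agent $i$ strictly prefers $\mu_{k+1}$ to $\mu_k$, then $\mu_k(i)$ is deleted at the next step. So the process stops after at most $\sum_i|O(i)|$ steps, say at $\mu_k$.

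Suppose that $\nu\in\W$ excludes $\mu_k$ from $\CC^+$. Each $\mu_j$ is dominated by or tied with $\mu_k$, so $\nu\nw\mu_j$ for all $j\le k$. Thus $\nu$ lies in $\B$, uses no deleted option and dominates $\mu_k$. The process would not have stopped, a contradiction.
\end{proof}

Suppose now that the men have weak orders, and let $\mu\in\W$. For each woman, let $D_w=\{w\}\cup\{m:w\succ_m\mu(m)\}$. Let $X_w$ consist of the options to which she prefers no element of $D_w$. Let $X_m$ consist of the options that $m$ finds at least as good as $\mu(m)$. Denote the resulting box by $\B(\mu)$.

\begin{lemma}\label{lem:weak}
If the men have weak orders, then $\B(\mu)\subseteq\W$, and $\B(\mu)$ contains every $\nu\in\W$ that all men find indifferent to $\mu$. If some $\nu\in\W$ has $\nu\succ_M\mu$, then so does some member of $\B(\mu)$.
\end{lemma}

\begin{proof}
Members of $\B(\mu)$ are individually rational. At such a matching, a man who prefers $w$ to his partner belongs to $D_w$, so she does not prefer him to hers. This gives the first assertion. The second holds because indifferent men generate the same sets $D_w$ at $\nu$ as at $\mu$. In particular, $\mu\in\B(\mu)$.

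For the third, let $S$ be the set of men who strictly prefer $\nu$. Define $f(w)=\nu(w)$ if $\nu(w)\in X_w$. Otherwise, let $f(w)$ be maximal for $w$ among the elements of $D_w$ that she prefers to $\nu(w)$. In both cases $f(w)\in X_w$. In the second case, $f(w)$ is a man because $\nu$ is individually rational, and he belongs to $S$ because he does not block $\nu$ with $w$. Whenever $f(w)$ is a man, he finds $w$ at least as good as his option in $\mu$. Call $w$ \emph{strict} if he finds her strictly better. A woman who is not strict has $f(w)=\nu(w)$. For every $y\in S$, the option $\nu(y)$ is a strict woman.

The pairs of $\mu$ and $\nu$ form a graph. Let $Z$ be the union of its components that meet $S$. These are alternating paths and cycles. Consider the walk that goes from a woman $w$ to $f(w)$ and then to his partner in $\mu$. It stops if $f(w)=w$ or if $f(w)$ is single in $\mu$. A walk that starts in $Z$ stays in $Z$.

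If $Z$ consists of cycles, start at any of its women. The walk then never stops. Otherwise, choose $y\in S$ on a path of $Z$. Follow that path from $\nu(y)$ away from $y$, and start at the last woman $w_0$ on it. Either $w_0$ is single in $\mu$, or her partner in $\mu$ is single in $\nu$. The walk from $w_0$ meets a strict woman, at the latest $\nu(y)$.

If the walk runs into a cycle, that cycle contains a strict woman. Otherwise it would be a whole component of $Z$, and every such component contains one. Rematch each woman $w$ on the cycle with $f(w)$. If instead the walk stops, give each woman $w$ on it the option $f(w)$, and make the former partner of $w_0$, if any, single. In both cases, leave everyone else as in $\mu$. The result belongs to $\B(\mu)$ and makes some man strictly better off.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(i) Obtain $\mu_0$ by deferred acceptance on a cautious completion. By Lemma~\ref{lem:cautious}, Lemma~\ref{lem:chain} applies to the box $\{\nu:\nu\nw\mu_0\}$.

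(ii) By symmetry, let the men have weak orders. Start with any $\mu\in\W$. As long as $\B(\mu)$ contains some $\nu\succ_M\mu$, replace $\mu$ by $\nu$. Each step raises some man and lowers none, so there are at most $|M||W|$ steps. Let $\mu_0$ be the result. By Lemma~\ref{lem:weak}, every $\nu\in\W$ with $\nu\nw\mu_0$ leaves all men indifferent, and so lies in $\B(\mu_0)$. Apply Lemma~\ref{lem:chain} to this box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
The men are $m_1,m_2,k_1,k_2$ and the women are $a,b_1,b_2,c_1,c_2$. Woman $a$ is indifferent among $m_1$, $m_2$ and being single, and ranks $\{k_1,k_2\}$ below these options. For $s=1,2$:
\begin{itemize}
\item $m_s$ accepts $a,b_s,c_s$, with the single comparison $a\succ b_s$;
\item $k_s$ has the preference $c_s\succ b_s$;
\item $b_s$ accepts $\{m_s,k_s\}$;
\item $c_s$ accepts $m_1,m_2,k_s$, with the single comparison $m_{3-s}\succ k_s$.
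\end{itemize}
Consider a mechanism that always selects from $\CC^+$.

At this profile, a weakly stable matching contains, for each $s$, one of
\[
A_s=\{(m_s,a),(k_s,c_s)\},\quad B_s=\{(m_s,b_s),(k_s,c_s)\},\quad C_s=\{(m_s,c_s),(k_s,b_s)\}.
\]
Every combination other than the infeasible $A_1\cup A_2$ is weakly stable. Suppose that $\mu$ contains $C_s$, and let $\nu$ replace it by $B_s$. If $\xi\in\W$ and $\mu\nw\xi$, then $\xi$ contains $C_s$ because of $k_s$. Replacing $C_s$ by $B_s$ helps $k_s$ and harms nobody, and all unaffected agents have the same partner in $\nu$ as in $\mu$. So $\nu\rhd\xi$, and $\nu$ buries $\mu$. The mechanism's outcome therefore contains $B_1$ or $B_2$. By symmetry, suppose that $m_2$ receives $b_2$.

Let $m_2$ report $a\succ c_1$. At the new profile, every weakly stable matching contains $(k_2,c_2)$ and leaves $b_2$ single. The matching
\[
\nu=\{(m_1,c_1),(m_2,a),(k_1,b_1),(k_2,c_2)\}
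\]
is weakly stable. Let $\xi$ be any weakly stable matching with $\xi(m_2)\ne a$. Then $\xi(k_1)\ne c_1$, since otherwise $m_2$ is single and blocks with $c_1$. So neither $k_1$ nor $b_2$ prefers $\xi$ to $\nu$. Everyone else has a maximal option in $\nu$, and $m_2$ strictly prefers $\nu$. Hence $\nu\rhd\xi$.

If $\mu(m_2)\ne a$ and $\mu\nw\xi$, then $\xi(m_2)\ne a$. So $\nu$ buries every weakly stable matching that does not give $a$ to $m_2$. The mechanism must now give him $a$, whom he truly prefers to $b_2$. All preferences used are weak orders or simple, so the argument applies to both classes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Suppose that $\mu,\nu\in\W$ and $\nu\rhd\mu$. Let $m$ be the highest-ranked student with $\nu(m)\ne\mu(m)$. If $\mu(m)$ is a seat, that seat is worse off in $\nu$. So $m$ is unassigned in $\mu$, and $\nu(m)$ is an acceptable seat that no higher-ranked student holds in $\mu$. Then $m$ and $\nu(m)$ block $\mu$, a contradiction. Hence no member of $\W$ dominates another.
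\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iit}(i)]
Let the formula have $n$ variables, and create $n+1$ \emph{blocks} for each clause. Each variable $x$ has two \emph{literal seats}, $x$ and $\bar x$. Each block $K$ has nine seats: $a_{Kj}$ and $e_{Kj}$ for $j=1,2,3$, and a \emph{reserve} $r_{xK}$ for each variable $x$ of its clause. Let $R_x$ be the set of all reserves of $x$, and let $\ell_{Kj}$ be the seat of the $j$th literal of $K$'s clause. The students are ranked in the following groups.
\begin{enumerate}
\item For each $x$, a student $v_x$ who accepts $\{x,\bar x\}$.
\item For each $K$ and $j$, a student $s_{Kj}$ who accepts $\ell_{Kj},a_{Kj},e_{Kj}$, with the single comparison $\ell_{Kj}\succ a_{Kj}$.
\item For each $x$, a student $z_x$ with the two-tier preference $\{x,\bar x\}\succ R_x$.
\item For each $x$, $|R_x|-1$ fillers who accept $R_x$ and are indifferent within it.
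\item For each $K$, a student $b_K$ who accepts the nine seats of $K$. He puts the three $a$-seats in his lower tier and the other six in his upper tier.
\item For each $K$, students $y_K^1,y_K^2,y_K^3$, in this order, who accept the nine seats of $K$ and are indifferent among them.
\end{enumerate}

Consider any weakly stable matching. Student $v_x$ takes one literal seat of $x$. If some $s_{Kj}$ takes the other, say that $x$ is \emph{captured}, and \emph{assign} $x$ to $K$. In that case, $z_x$ and the fillers exhaust $R_x$. Otherwise, $z_x$ takes the other literal seat and the fillers leave exactly one reserve $r_{xK}$. Assign $x$ to that $K$. If $t_K$ variables are assigned to $K$, exactly $3+t_K$ of its seats remain after group 4. Call $K$ \emph{free} if $t_K=0$. Thus $K$ is free if and only if $y_K^3$ is unassigned, and every clause has a free block.

Call the matching \emph{clean} if no variable is captured and $b_K$ holds an $e$-seat in every free block. Suppose that it is clean. If $b_K$ holds $e_{Kj}$, then $s_{Kj}$ holds $a_{Kj}$. By stability, $\ell_{Kj}$ is held by a higher-ranked student, who must be in group 1. So the literals held by group 1 satisfy the formula.

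Conversely, fix a satisfying assignment and let $\mu\in\W$ not be clean. Define $\nu$ as follows. Each $v_x$ takes the true literal seat, and $z_x$ takes the other. The fillers take all of $R_x$ except $r_{xK}$, where $K$ is the block to which $\mu$ assigns $x$. In a block that is not free in $\mu$, each $s_{Kj}$ takes $e_{Kj}$, student $b_K$ takes a remaining reserve, and the three $y$-students take the $a$-seats. In a free block, choose $j$ such that the $j$th literal is true. Student $s_{Kj}$ takes $a_{Kj}$, the other two $s$-students take their $e$-seats, $b_K$ takes $e_{Kj}$, and $y_K^1,y_K^2$ take the other $a$-seats.

In $\nu$, everyone has a maximal option except for $y_K^3$ and the chosen $s_{Kj}$ in each free block. All seats that these students prefer are held by higher-ranked students, so $\nu\in\W$.

Let $\xi\in\W$ with $\mu\nw_M\xi$. If $K$ is free in $\mu$, then $y_K^3$ is unassigned in $\mu$, and hence in $\xi$. So $K$ is free in $\xi$, and no $s_{Kj}$ holds a literal seat in $\xi$. Thus no student prefers $\xi$ to $\nu$. Since $\mu$ is not clean, some $z_x$ or $b_K$ strictly prefers $\nu$ to $\mu$, and therefore to $\xi$. Hence $\nu\succ_M\xi$. It follows that $\nu$ M-covers $\mu$, and $\nu\in\CC$ by Proposition~\ref{prop:adm}.

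Therefore any given member of $\W^M$ is clean if and only if the formula is satisfiable. The market has polynomial size and cleanness can be checked in polynomial time, which completes the proof.
\end{proof}

\end{document}
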